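# Facets and separation of the p-connectivity inequalities for the maximum benefit Chinese postman problem

Claude

*Autonomous unpublished manuscript*

**Abstract** The $p$-connectivity inequalities for the undirected Maximum Benefit Chinese Postman Problem (MBCPP) were introduced by Corberán, Plana, Rodríguez-Chía and Sanchis, who gave sufficient conditions for them to induce facets. For every 3-edge connected graph and every vertex partition, we give necessary and sufficient conditions that can be checked in polynomial time. For partitions into 3-edge connected subgraphs, we extend these inequalities to a larger family and determine its facet-inducing members. We also answer two open questions by proving that separation is NP-complete for the $p$-connectivity and the K-C inequalities of the MBCPP. Nevertheless, a linear system of polynomial size implies all the $p$-connectivity inequalities.

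**Keywords** Maximum benefit Chinese postman problem · Facets · Partition inequalities · Separation

**Mathematics Subject Classification (2000)** 90C57 · 90C27

## 1 Introduction

This paper determines which $p$-connectivity inequalities induce facets of the polytope of the undirected Maximum Benefit Chinese Postman Problem (MBCPP) on a 3-edge connected graph. In this problem a vehicle follows a closed walk from a depot, each traversal of an edge yields a net benefit that depends on how often the edge has already been used, and the total is to be maximized. The model goes back to Malandraki and Daskin [15], who considered directed graphs. It suits services such as snow removal, where a street may be skipped or treated repeatedly.

Corberán, Plana, Rodríguez-Chía and Sanchis [8] formulated the undirected problem with two binary variables per edge, and showed that its polytope is full-dimensional exactly when the graph is 3-edge connected. Their new class of facets consists of the $p$-connectivity inequalities, each associated with a vertex partition $\{S_0,\dots,S_p\}$. By [8, Theorem 13], such an inequality induces a facet if the graph and the subgraphs induced by the sets $S_i$ are 3-edge connected, every other set is joined to $S_0$ by at least two edges, and $V\setminus S_0$ induces a connected subgraph. The case $p=1$ gives the connectivity inequalities, for which 2-edge connectivity of both shores suffices [8, Theorem 6].

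These hypotheses are far from necessary. They do not even cover the example on $K_5$ that motivates the class in [8]. That paper also leaves open the complexity of separating the $p$-connectivity and K-C inequalities, and conjectures that the latter problem is NP-hard [8, Sects. 5.1.3 and 5.1.4].

Similar variables have since been used for the Rural Postman and General Routing Problems [9] and, together with spanning tree constraints, for the Graphical Traveling Salesman Problem [6]. Exact facet criteria for inequalities associated with a single cut are known for the cycle polytope [3] and the 2-edge connected subgraph polytope [5]. We know of no such criterion for the $p$-connectivity inequalities.

Our contributions are the following. The graph is 3-edge connected throughout.

- Theorem 1 characterizes the facet-inducing $p$-connectivity inequalities, with no assumption on the partition. In particular, a connectivity inequality induces a facet if and only if both shores are connected, and on a complete graph every $p$-connectivity inequality induces a facet.
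- Theorem 2 gives a larger family of facets when all the sets induce 3-edge connected subgraphs.
- Theorem 3 shows that both separation problems are NP-complete, already for $p=2$ and $K=3$.
- Theorem 4 gives a valid system of polynomial size that implies all the $p$-connectivity inequalities.

Section 2 fixes the notation. The characterization is proved in Sect. 3, and the larger family is presented in Sect. 4. Section 5 deals with separation, and Sect. 6 lists some remaining questions.

## 2 Problem formulation

Let $G=(V,E)$ be a 3-edge connected graph with depot $1\in V$. Parallel edges are allowed, but loops are not. For disjoint $S,S'\subset V$, we write $(S:S')$ for the edges between them, $\delta(S)=(S:V\setminus S)$, and $G(S)=(S,E(S))$ for the induced subgraph. For a vector $x$ and an edge set $F$, let $x(F)=\sum_{e\in F}x_e$. A *circuit* is a simple cycle, possibly formed by two parallel edges. An edge set is *even* if all its degrees are even. A single vertex counts as a 3-edge connected graph.

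In [8], $x_e=1$ means that $e$ is traversed and $y_e=1$ that it is traversed twice. We put $z=x-y$ and use the coordinates $(x,z)$. A *tour* is then a pair $(T,C)$ of edge sets, with incidence vectors $x$ and $z$, such that $C\subseteq T$, $C$ is even, and $T$ together with the depot forms a connected graph. The tour *visits* the vertices of this graph. The empty tour is allowed. The convex hull MBCPP$(G)$ of all tours has dimension $2|E|$ [8, Theorem 2]. The following fact is taken from the proof of that theorem.

**Lemma 1** *If edge weights $\beta$ sum to zero on every circuit of a 3-edge connected graph, then $\beta=0$.*

*Proof* The ends of an edge $e$ are joined by two edge-disjoint paths $P,P'$ avoiding $e$. The even sets $P\cup\{e\}$, $P'\cup\{e\}$ and $P\cup P'$ have weight zero, so $\beta_e=0$. □

Let $\{S_0,\dots,S_p\}$, $p\ge1$, be a partition of $V$ with $1\in S_d$. For each $i\ne d$ choose an edge $e_i\in E(S_i)$, called a *marker*. The *$p$-connectivity inequality* is

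$$(x+y)(\delta(S_0))+2\sum_{1\le r<t\le p}x(S_r:S_t)\ \ge\ 2\sum_{i\ne d}x_{e_i}.\tag{1}$$

Let $D$ be the set of edges joining different sets of the partition. We call these edges *outer* and all others *inner*. After division by 2, inequality (1) reads

$$\sigma:=x(D)-\tfrac12 z(\delta(S_0))-\sum_{i\ne d}x_{e_i}\ \ge\ 0.\tag{2}$$

A tour is *tight* if $\sigma=0$. The empty tour is tight. Hence (1) induces a facet if and only if every equation $\alpha x+\beta z=0$ satisfied by all tight tours is a multiple of $\sigma=0$.

## 3 MBCPP polyhedron

We call the sets $S_1,\dots,S_p$ *ordinary cells*. The vertex sets of the components of $G(S_0)$ are also cells, called *hubs*. Let $b$ be the hub containing the depot if $d=0$, and the hub containing $e_0$ otherwise.

Let $H$ be the graph with edge set $D$ obtained by shrinking every cell to a vertex. We use the same name for a cell and its vertex. Hubs are pairwise non-adjacent, and each has an ordinary neighbor. Let $H'$ be the subgraph of $H$ induced by the ordinary vertices, and let $H_0$ arise from $H$ by identifying all hubs into one vertex $S_0$.

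An *element* of $H$ is an edge or an ordinary vertex. A *bundle* is a set $(S_i:S_j)$ with $1\le i<j\le p$. For $J\subseteq D$, let $V(J)$ consist of $b$ and the ends in $H$ of the edges of $J$. We call $J$ a *core* if the graph $(V(J),J)$ is connected and even, and no ordinary vertex has degree greater than 2 in it. Thus a core is empty or is a closed trail through $b$ that passes each ordinary vertex at most once.

### 3.1 Tight tours

Given a tour $(T,C)$, let $T_0$ be the subgraph of $H_0$ formed by the visited sets and the edges $T\cap D$. It is connected. Let $\mu$ be its cyclomatic number, and let $\nu$ be the number of visited sets $S_i$, $i\ne d$, with $e_i\notin T$. Then

$$x(D)-\sum_{i\ne d}x_{e_i}=\nu+\mu.\tag{3}$$

The set $C\cap D$ is even in $H_0$, so it splits into edge-disjoint circuits $Z_1,\dots,Z_k$, with $k\le\mu$. Exactly $\frac12z(\delta(S_0))$ of them pass through $S_0$. In particular, (2) is valid.

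**Lemma 2** *Every tight tour $(T,C)$ has the following properties.*

1. *If it visits $S_i$, $i\ne d$, then $e_i\in T$.*
2. *The set $J=C\cap D$ is a core, and every visited hub belongs to $V(J)$.*
3. *If an ordinary cell is partitioned into sets $X',X''$ with $T\cap(X':X'')=\emptyset$, the tour does not visit both sets.*

*Proof* Tightness means that $\nu=0$ and $\mu=k=\frac12z(\delta(S_0))$. The first equality gives 1. By the second, $Z_1,\dots,Z_k$ all pass through $S_0$ and span the cycle space of $T_0$. Being edge-disjoint, they are the only circuits of $T_0$. Hence no two of them share a vertex other than $S_0$, and ordinary vertices have degree at most 2 in $J$.

If a hub $a\ne b$ is visited, so is $b$, and $T\cap D$ contains a path of $H$ from $a$ to $b$. Each segment of this path between consecutive hubs is a circuit of $T_0$, and so lies in $J$. Moreover, every edge of $J$ is joined in $J$ to a visited hub, and $J$ is even in $H$. This proves 2.

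If both $X'$ and $X''$ are visited, some path of $T$ leaves $X'$ by an outer edge $g$ and next meets the cell in $X''$, by an outer edge $h\neq g$. Then $g$ and $h$ lie on a circuit of $T_0$. They therefore belong to $C$, and they are its only outer edges at this cell. Thus $C\cap\delta(X')=\{g\}$, which is impossible because $C$ is even. □

**Note 1** Suppose that all cells induce connected subgraphs. We will use two types of tight tours.

*Type 1* Take a core $J$. Starting from $V(J)$, build a set $R$ by repeatedly adding an edge from a vertex already reached to a new ordinary vertex, so that in the end the cell of the depot has been reached. Let $T$ consist of $J$, $R$ and all inner edges of the cells reached. Let $C\subseteq T$ be any even set with $C\cap D=J$. Such a set exists because the cells are connected. If $J$ has $q$ ordinary vertices, then $|J|=q+\frac12z(\delta(S_0))$ and $T$ contains $q+|R|$ markers. Hence the tour is tight.

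Let $H_J$ arise from $H$ by deleting the hubs outside $V(J)$ and shrinking $V(J)$ to one vertex. If $H'$ is connected, so is $H_J$, and any spanning tree of $H_J$ can serve as $R$. We then call the tour *spanning*.

*Type 2* Take a path of $H$ that starts at the cell of the depot and contains no hub other than $b$. Let $T$ consist of the path and all inner edges of its cells, and let $C=\emptyset$. This tour is tight as well.

In both types we may delete inner edges that are neither markers nor in $C$, provided that the result is still a tour.

One more definition is needed for the case $d\ne0$. Suppose that the cells are connected, $i\notin\{0,d\}$, and $e\ne e_i$ is a bridge of $G(S_i)$. Let $X''$ be the side of $e$ in $S_i$ that does not contain $e_i$. Let $H^e$ arise from $H$ by deleting the outer edges incident with $X''$. The components that remain of $H^e$ when the hubs are removed are its *districts*. We call $e$ *avoidable* if

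- $S_d$ and $S_i$ lie in the same district, or
- there is a core $J$ contained in $H^e$ such that each of their two districts is adjacent in $H^e$ to a hub of $V(J)$.

**Lemma 3** *Such a bridge $e$ is avoidable if and only if some tight tour uses $e_i$ but not $e$.*

*Proof* A tight tour that uses $e_i$ but not $e$ does not visit $X''$, by Lemma 2. Its outer edges therefore contain a path of $H^e$ from $S_d$ to $S_i$. If the two districts differ, this path passes a hub adjacent to each of them, and these hubs belong to $V(C\cap D)$ by Lemma 2.

Conversely, if the districts coincide, take a tour of type 2 along a path from $S_d$ to $S_i$ in the district. Otherwise take a tour of type 1 with core $J$, where $R$ consists of shortest paths from $S_d$ and from $S_i$ to $V(J)$ through their districts. Choose $C$ disjoint from $\{e\}\cup E(X'')$, and delete these edges from $T$. □

### 3.2 Facet-inducing p-connectivity inequalities

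**Theorem 1** *Let $G$ be 3-edge connected. The $p$-connectivity inequality (1) is facet-inducing for MBCPP$(G)$ if, and only if, the following conditions hold.*

- **(C1)** *The graphs $G(S_1),\dots,G(S_p)$ and $G(V\setminus S_0)$ are connected.*
- **(C2)** *$H$ remains connected after the deletion of any set of at most two elements.*
- **(C3)** *$G$ remains 2-edge connected after the deletion of any one bundle.*
- **(C4)** *If $d\ne0$, every bridge $e\ne e_i$ of $G(S_i)$, $i\notin\{0,d\}$, is avoidable.*

*Condition (C4) follows from (C1) and (C2) when $G(S_0)$ is connected. All four conditions can be tested in polynomial time.*

*Proof of necessity.* In each case we exhibit an equation that holds for all tight tours and is not a multiple of $\sigma=0$. Any nonzero equation in $z$ alone will do.

Suppose that $G(S_i)$, $i\ge1$, is disconnected. Let $X'$ be a component containing neither a marker nor the depot. By parts 1 and 3 of Lemma 2, no tight tour visits $X'$, so $z(\delta(X'))=0$.

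Suppose that the cells are connected but $H'$ is not. Let $I$ be a component of $H'$ that does not contain the depot. Merging the cells of $I$ into $S_0$ gives an inequality $\sigma'\ge0$ of the form (2). Merging instead all the other ordinary cells into $S_0$, and dropping the markers outside $I$, gives another one, $\sigma''\ge0$. Since $\sigma=\sigma'+\sigma''$, tight tours satisfy $\sigma''=0$. Thus (C1) is necessary.

Suppose that deleting at most two elements leaves a component $U$ of $H$ that does not contain $b$. Each edge of the cut $\delta_H(U)$ is a deleted edge or is incident with a deleted vertex. Partition the cut into $D_1,D_2$ according to the element responsible, allowing an empty part.

Let $J$ be a core that meets this cut. Traverse it as a closed trail from $b$, and let $g$ and $h$ be its first and last edges in the cut. They are distinct by parity. If $g$ is assigned to a deleted vertex, the trail reached that vertex by an edge outside the cut and passes it only once. So in every case $g$ is the only edge of $J$ in its part. The same holds for $h$. Hence $J$ has exactly one edge in each part, and all tight tours satisfy $z(D_1)=z(D_2)$. Thus (C2) is necessary.

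If (C3) fails, some cut $\delta(W)$ of $G$ consists of edges of one bundle and a set $F$ of at most one other edge. A core has at most one edge in a bundle, since two such edges would form a component without $b$. By parity, tight tours satisfy $z(F)=z(\delta(W)\setminus F)$.

Finally, if a bridge $e$ violates (C4), Lemmas 2 and 3 show that tight tours satisfy $x_e=x_{e_i}$.

*Proof of sufficiency.* Assume (C1)–(C4), and let $\alpha x+\beta z=0$ hold for all tight tours. We begin with two observations.

First, $H-X$ is connected for every cell $X$. This follows from (C2) if $X$ is ordinary, and from (C1) if $X$ is a hub.

Second, give capacity 1 to the elements and infinite capacity to the hubs. By (C2) and Menger's theorem, every vertex $v\ne b$ of $H$ is joined to $b$ by three paths, no two of which share an element other than $v$. The union of any two is a core. Consequently:

$$\text{for every ordinary cell } X \text{ and every cell } v\ne X,\ \text{some core } J \text{ has } v\in V(J),\ X\notin V(J).\tag{4}$$

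For $v=b$ the empty core serves.

**Step 1: $\alpha_e=0$ for every inner edge $e$ that is not a marker.** Let $X$ be the cell of $e$. It suffices to find a tight tour that visits $X$ and does not use $e$. Indeed, we can add other inner edges of $X$ to $T$ until an end of $e$ is visited, and then add $e$. By part 1 of Lemma 2, both resulting tours are tight, and comparing them gives $\alpha_e=0$.

If $X$ contains the depot, take the empty tour. If $e$ is not a bridge of $G(X)$, take a spanning tour that reaches $X$ and has $e\notin C$, and delete $e$.

In the remaining cases $e$ splits $X$ into two sides $X',X''$, where $X'$ contains the marker if $X$ has one. Both sides have outer edges, since $G$ is 3-edge connected. In the first three cases below we construct a tour whose outer edges at $X$ all meet $X'$ and whose set $C$ avoids $\{e\}\cup E(X'')$, and then delete these edges.

- If $X=b$, then $d\neq0$. Take a tour of type 2 that runs through $H'$ and enters $X'$.
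- If $X$ is another hub, two of the three paths from $b$ to $X$ end on the same side, which we name $X'$. Take a spanning tour with their union as core and with $R$ contained in $H'$.
- If $X$ is ordinary and $d=0$, let $g$ join $X'$ to a cell $v\ne X$. Take the core given by (4) and $R=\{g\}$.
- If $X$ is ordinary and $d\ne0$, apply (C4) and Lemma 3.

**Step 2: we may assume $\alpha=0$.** Fix a core $J$ and a corresponding set $C$. If two edges lie on a common circuit of $H_J$, there are two spanning trees of $H_J$ that differ only in these edges. Comparing the two spanning tours shows that the edges have the same $\alpha$-coefficient.

Let $X$ be ordinary. Choose a path $P$ of $H$ from $X$ to $b$ with only ordinary interior vertices, and let $h$ be its first edge. Let $g\ne h$ be another edge at $X$, with other end $v$, and take $J$ as in (4). The edge $g$ and the part of $P$ up to its first vertex in $V(J)$ form a circuit of $H_J$. Hence $\alpha_g=\alpha_h$.

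Since $H'$ is connected and every outer edge has an ordinary end, $\alpha$ is constant on $D$. After subtracting a multiple of $\sigma$, we may assume that it vanishes on $D$.

Given a marker $e_i$, take a path of type 2 that ends at the cell of $e_i$. Comparing its tour with that of the path shortened by one edge gives $\alpha_{e_i}=0$. Thus $\alpha=0$, and it remains to prove $\beta=0$. The spanning tours now give

$$\beta(C)=0\ \text{ if $C$ is even, $J=C\cap D$ is a core, and $C$ has no inner edge in a hub outside $V(J)$.}\tag{5}$$

Call a circuit of $G$ *plain* if it lies inside a cell, or if its outer edges form a circuit of $H$ other than a pair of edges of one bundle. Since the cells are connected, every circuit of $H$ other than such a pair lifts to a plain circuit.

**Step 3: $\beta(Z)=0$ for every plain circuit $Z$.** If $Z$ meets $b$ or lies inside an ordinary cell, this is a case of (5). Otherwise, the set $\bar Z$ of cells met by $Z$ contains a hub or has at least three members. No set of at most two elements then separates $b$ from $\bar Z$. So there are three paths of $H$ from $b$ to $\bar Z$, each meeting $\bar Z$ only at its end, no two of which share an element.

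Lift them to paths $P_1,P_2,P_3$ of $G$ that start at the same vertex of $b$, where $P_r$ meets $Z$ only at its last vertex $m_r$. For $r\ne t$, the vertices $m_r,m_t$ divide $Z$ into two arcs; if $m_r=m_t$, these are $\emptyset$ and $Z$.

For either arc $A$, the set $(P_r\triangle P_t)\cup A$ satisfies the conditions of (5). Indeed, it is even, and its outer edges form a connected graph containing $b$. An ordinary cell of $\bar Z$ contains at most one of $m_r,m_t$. If it contains one, it is incident with one outer edge of the corresponding path and one of $A$. Every other ordinary cell is incident with zero or two outer edges of the set.

It follows that both arcs have weight $\beta(Z)/2$. The vertices $m_1,m_2,m_3$ therefore divide $Z$ into three arcs, possibly empty, each of weight $\beta(Z)/2$. Hence $\beta(Z)=0$.

**Step 4: $\beta_e=0$ if $e$ is an inner edge of a cell $X$ and is not a bridge of $G(X)$.** Let $Y\subseteq E(X)$ be even, and let $Z$ be a plain circuit with two outer edges at $X$. Then $Z\triangle Y$ is an edge-disjoint union of a plain circuit and circuits inside $X$. By Step 3,

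$$\beta(Y)=0,\qquad 2\beta(Y\cap Z)=\beta(Y)+\beta(Z)-\beta(Y\triangle Z)=0.\tag{6}$$

Let $N$ consist of $e$ and the edges that lie on every path joining the ends of $e$ in $G(X)-e$. This is the coparallel class of $e$ in the sense of [3]. By Menger's theorem, $G(X)$ has two circuits $Y,Y'$ whose common edges are exactly those of $N$. Applying (6) to $Y$, $Y'$ and $Y\triangle Y'$ gives

$$\beta(N)=0,\qquad \beta(N\cap Z)=0.$$

If $N=\{e\}$, we are done. Otherwise, write $N=\{f_1,\dots,f_q\}$, where the components $B_1,\dots,B_q$ of $G(X)-N$ form a ring and $f_t$ joins $B_t$ to $B_{t+1}$, indices modulo $q$. Every $B_t$ has an outer edge, because $G$ is 3-edge connected. For an outer edge $g$ at $B_t$, put $\varphi(g)=\beta_{f_1}+\dots+\beta_{f_{t-1}}$.

Two outer edges $g,h$ at $X$ lie on a common circuit of $H$, since $H-X$ is connected. Unless they belong to the same bundle, they thus lie on a plain circuit $Z$. If they are attached to different components, $N\cap Z$ is one of the two arcs of the ring between these components. Both arcs have weight zero, so $\varphi(g)=\varphi(h)$.

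If $g$ and $h$ belong to the same bundle, (C3) provides an outer edge at $X$ outside that bundle, and we compare both with it. Hence $\varphi$ is constant. Together with $\beta(N)=0$, this shows that $\beta$ vanishes on every edge of $N$.

We now contract all the edges treated in this step. This leaves $H$ unchanged and preserves 3-edge connectivity, (C3) and the conclusion of Step 3. From here on, every cell induces a tree.

**Step 5: $\beta_e=0$ for every remaining inner edge $e=(m,m')$.** We will isolate $\beta_e$ by means of four plain circuits. The computation is a form of the four-point condition for tree metrics (see [2]).

Let $X$ be the cell of $e$. Each edge $f\ne e$ at $m$ or $m'$ defines a *branch*. This is $\{f\}$ if $f$ is outer, and otherwise the set of outer edges attached to the subtree of $X$ beyond $f$. Since all degrees are at least 3, branches are nonempty and each of $m,m'$ has at least two.

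Form a graph $L$ from $H$ by replacing $X$ with one vertex per branch, incident with the edges of that branch. Add a vertex $\xi$ adjacent to the branch vertices of $m$, and a vertex $\eta$ adjacent to those of $m'$. As $H-X$ is connected, no branch vertex separates $\xi$ from $\eta$.

*Case (a): no vertex of $L$ separates $\xi$ from $\eta$.* Take two internally disjoint $\xi$–$\eta$ paths. From each, take a subpath that joins a branch vertex of $m$ to one of $m'$ and has no branch vertex in its interior. These lift to internally disjoint paths $Q_1,Q_2$ of $G-e$ from $m$ to $m'$, which both leave $X$ and have no other cell in common.

Take a shortest path of $H-X$ between their cells. It lifts to a path $R$ that meets $Q_1$ and $Q_2$ only in its ends $n_1$ and $n_2$. Let $w_r$ and $w'_r$ be the weights of the parts of $Q_r$ from $m$ to $n_r$ and from $n_r$ to $m'$. The four circuits through $R$ in $Q_1\cup Q_2\cup R\cup\{e\}$ meet every cell in a path, if at all, and have at least three outer edges. They are therefore plain, and

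$$w_1+w_2+\beta(R)=0,\qquad w_1'+w_2'+\beta(R)=0,$$
$$w_1+w_2'+\beta(R)+\beta_e=0,\qquad w_1'+w_2+\beta(R)+\beta_e=0.$$

Thus $\beta_e=0$.

*Case (b): a vertex $u$ of $H-X$ separates $\xi$ from $\eta$.* We first show that exactly one of $X,u$ is a hub. If $X$ is a hub, its neighbors lie in the connected graph $H'$, so $u$ is ordinary. If both were ordinary, $H-\{X,u\}$ would be connected by (C2). Then all the edges in the branches of one end of $e$ would go to $u$. This gives a cut of $G$ contained in $(X:u)\cup\{e\}$, contrary to (C3).

Next we show that $u$ is unique. Suppose that $u$ and $u'$ both separate, and that $u$ precedes $u'$ on some $\xi$–$\eta$ path. In $L-\{u,u'\}$, the component of $\xi$ is not adjacent to $u'$, and that of $\eta$ is not adjacent to $u$. Any third component is a component of $H-\{u,u'\}$ that does not contain $X$.

- If $X$ is ordinary, then $u,u'$ are hubs and hence non-adjacent. The part of the path between them lies in a third component and contains an ordinary vertex. This contradicts the connectivity of $H'$.
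- If $X$ is a hub, then $u,u'$ are ordinary, and (C2) excludes a third component. Then $(u:u')\cup\{e\}$ is a cut of $G$, contrary to (C3).

Since $H-u$ is connected, $L-u$ has just two components, $L_\xi$ and $L_\eta$. Let $\Gamma_\xi$ and $\Gamma_\eta$ be the sets of edges joining them to $u$. Each of these sets forms a cut of $G$ together with $e$, so each has at least two edges.

In the tree induced by $u$, consider the smallest subtree containing the ends of $\Gamma_\xi$, and the smallest containing the ends of $\Gamma_\eta$. They have a common vertex $n$. Otherwise a tree edge $e'$ would separate them, and $\{e,e'\}$ would be a cut of $G$.

Group the edges of $\Gamma_\xi$ according to the first edge of the path that leads from $n$ to them; an outer edge at $n$ forms a group by itself. By the choice of $n$, there are at least two groups. Add to $L_\xi$ one vertex per group, incident with the edges of that group, and a vertex $\zeta$ adjacent to all the group vertices.

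No group vertex separates $\xi$ from $\zeta$, because $L_\xi$ is connected. No other vertex does, by the uniqueness of $u$. So there are two internally disjoint $\xi$–$\zeta$ paths. From each, take a subpath from a branch vertex to a group vertex with neither kind of vertex in its interior. These lift to paths $Q_1,Q_2$ of $G$ from $m$ to $n$. They have different first edges, different last edges, and no common cell except $X$ and $u$. In the same way, $L_\eta$ gives paths $Q_3,Q_4$ from $m'$ to $n$.

After interchanging $Q_3$ and $Q_4$ if necessary, $Q_1,Q_3$ have different last edges, and so do $Q_2,Q_4$. Then

$$Q_1\cup Q_2,\qquad Q_3\cup Q_4,\qquad Q_1\cup Q_3\cup\{e\},\qquad Q_2\cup Q_4\cup\{e\}$$

are circuits. They are plain, because their outer edges form circuits of $H$ through a hub. Subtracting the weights of the first two from those of the last two gives $2\beta_e=0$.

**Step 6: $\beta=0$ on $D$.** By Steps 3–5, $\beta$ vanishes on every circuit of $H$ other than a pair of edges of one bundle. By (C3), the two ends of a nonempty bundle are joined in $H$ by a path that avoids the bundle. Hence $\beta$ is constant on each bundle.

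Let $H^\circ$ arise from $H$ by keeping one edge of each nonempty bundle. We claim that $H^\circ$ is 3-edge connected. Suppose that it has a cut with at most two edges, and let $U$ be the shore not containing $b$. For each cut edge that represents a bundle, delete from $H$ its end outside $U$. Delete the other cut edges themselves. This separates $U$ from $b$ with at most two elements, contrary to (C2). Lemma 1 applied to $H^\circ$ now gives $\beta=0$, and sufficiency is proved.

*The last two assertions.* Suppose that $b$ is the only hub and that (C1), (C2) hold. Since $H-S_i$ is connected and both sides of $e$ have outer edges, every district of $H^e$ is adjacent to $b$. Hence the empty core shows that $e$ is avoidable.

Conditions (C1)–(C3) require polynomially many connectivity tests. For (C4), it suffices to decide, for every bridge $e$ and all hubs $a,a'$, whether $H^e$ has a core $J$ with $a,a'\in V(J)$. This is trivial if $a=a'=b$. Otherwise, subdivide every edge of $H^e$ and replace every hub by $|D|$ copies with the same neighbors. The required core exists exactly when the new graph has a circuit through one prescribed copy of each hub in $\{a,a',b\}$. The existence of a circuit through at most three prescribed vertices can be decided in polynomial time [13]. □

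### 3.3 Consequences

For $p=1$, $S_1=S$ and $d=0$, inequality (1) is the connectivity inequality $(x+y)(\delta(S))\ge2x_f$, where $f\in E(S)$ and $1\notin S$.

**Corollary 1** *If $G$ is 3-edge connected, a connectivity inequality is facet-inducing if, and only if, $G(S)$ and $G(V\setminus S)$ are connected.*

*Proof* Condition (C1) says that $G(S)$ is connected. Condition (C2) says that there is only one hub, because $|\delta(S)|\ge3$. The other two conditions are void. □

**Corollary 2** *Let $G$ be 3-edge connected and let $G(S_0),\dots,G(S_p)$ be 2-edge connected. Then (1) is facet-inducing if, and only if, $G(V\setminus S_0)$ is connected and every ordinary vertex of $H$ is joined to $b$ by three paths, no two of which share an edge or an interior vertex.*

*Proof* The path condition is equivalent to (C2), and (C4) is void. If (C3) failed, the offending cut could not split a cell. It would give a cut of $H^\circ$ with at most two edges, which (C2) excludes, as shown in Step 6. □

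If there is only one hub and $|(S_0:S_i)|\ge2$ for all $i\ge1$, then (C2) holds. Indeed, deleting two edges does not disconnect $H$, and after deleting at most one edge every surviving ordinary vertex is still adjacent to $b$. Thus Corollary 2 contains [8, Theorem 13].

The printed statement of that theorem puts no condition on $G(S_0)$, although its proof uses one. Some condition is needed. In $K_6$ minus an edge $(1,v)$, the partition with $p=1$ and $S_0=\{1,v\}$ does not give a facet, by Corollary 1.

**Corollary 3** *On a complete graph with at least four vertices, every $p$-connectivity inequality is facet-inducing.*

*Proof* There is one hub, and (C1) is clear. For each $i\ge1$, at least one of $S_0,S_i$ contains a marker. Hence $|(S_0:S_i)|\ge2$, which gives (C2). Moreover, $G(S_0\cup S_i)$ is complete on at least three vertices, which gives (C3). □

**Note 2** Condition (C4) cannot be dropped. Let $b,S_1,S_2,X'$ be copies of $K_4$, each containing a marker. Let $a,a',X''$ and $S_3=\{1\}$ be single vertices. Put $S_0=b\cup a\cup a'$ and $S_4=X'\cup X''$. Add the following edges:

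- one from each of $S_1,S_2$ to each of $b,a,a',X''$;
- one from $X''$ to each of $b,S_3,X'$, the last of which is called $e$;
- two from $S_3$ to $a$, and two from $X'$ to $a'$.

After the copies of $K_4$ are shrunk, the graph contains a subdivided $K_{3,3}$ with sides $\{S_1,S_2,X''\}$ and $\{b,a,a'\}$, and the subdividing vertices $S_3,X'$ are each joined twice to a hub. It follows that $G$ is 3-edge connected and that (C1), (C2) hold. So does (C3), because no bundle has two edges. However, a core in $H^e$ through $b,a,a'$ would need six edges at $S_1$ and $S_2$, and it can have only four. Hence $e$ is not avoidable.

## 4 Other inequalities

Identity (3) suggests replacing the term $\frac12z(\delta(S_0))$ in (2) by other linear lower bounds on $\mu$. For $\gamma\in\mathbb R^D$, consider

$$\sigma_\gamma:=x(D)-\sum_{e\in D}\gamma_ez_e-\sum_{i\ne d}x_{e_i}\ \ge\ 0,\tag{7}$$

and define

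$$\mathcal P(H_0)=\{\gamma\in\mathbb R^D:\ \gamma(Z)\le1\text{ for every circuit $Z$ of }H_0\}.$$

This polyhedron is the polar of the circuit polytope, whose facets were studied for complete graphs by Bauer [4].

**Theorem 2** *Let $G$ and $G(S_0),\dots,G(S_p)$ be 3-edge connected. Inequality (7) is valid for MBCPP$(G)$ if, and only if, $\gamma\in\mathcal P(H_0)$. In that case, it is facet-inducing if, and only if, $H_0$ has no cut vertex and $\gamma$ is a vertex of $\mathcal P(H_0)$.*

*Proof* In the notation of (3),

$$\sigma_\gamma=\nu+(\mu-k)+\sum_{t=1}^k\bigl(1-\gamma(Z_t)\bigr).\tag{8}$$

So $\gamma\in\mathcal P(H_0)$ implies validity, for any partition. Conversely, let $Z$ be a circuit of $H_0$. Let $C$ be a lift of $Z$, and let $T$ consist of $Z$, a spanning tree of $H_0/Z$ and all inner edges. This tour has $\sigma_\gamma=1-\gamma(Z)$, which proves the first assertion.

Let $\gamma\in\mathcal P(H_0)$. If it is not a vertex, the circuits with $\gamma(Z)=1$ do not span $\mathbb R^D$. By (8), all tours with $\sigma_\gamma=0$ then satisfy a nonzero equation in $z$ alone.

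If $H_0$ has a cut vertex, choose an end block $Q$, with cut vertex $c$, such that $S_d$ is not in $Q-c$. Consider the partition obtained by merging $Q$ into $c$, and the one obtained by merging everything outside $Q-c$ into the set of the depot. They give two valid inequalities of the form (7), with disjoint nonempty supports, whose sum is $\sigma_\gamma\ge0$. Hence both conditions are necessary.

Assume that both hold, and let $\alpha x+\beta z=0$ hold for all tours with $\sigma_\gamma=0$. Among these tours are those formed by a spanning tree of $H_0$ and all inner edges, with any even set $C$ of inner edges. Varying $C$ and applying Lemma 1 gives $\beta=0$ on inner edges. Taking $C=\emptyset$ and deleting an inner edge $e$ that is not a marker gives $\alpha_e=0$.

Any two edges of $H_0$ lie on a common circuit, so exchanging spanning trees shows that $\alpha$ is constant on $D$. Subtract a multiple of $\sigma_\gamma$ to make this constant zero. Tours of type 2 give $\alpha_{e_i}=0$, as in Step 2. Finally, the tours from the first paragraph of this proof give $\beta(Z)=0$ whenever $\gamma(Z)=1$. These circuits span $\mathbb R^D$, so $\beta=0$. □

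The $p$-connectivity inequality is the case in which $\gamma$ equals $\frac12$ on $\delta(S_0)$ and 0 elsewhere.

For a different facet, let $H_0$ be the triangular prism, and let $\gamma$ equal $\frac12$ on the three edges joining its triangles and 0 elsewhere. Suppose that $\beta$ vanishes on the circuits using two of these three edges. Comparing the two routes through a triangle shows that each of its edges weighs as much as the other two together, so all three weigh zero. The joining edges then have pairwise sums zero. Hence $\beta=0$, and $\gamma$ is a vertex of $\mathcal P(H_0)$.

## 5 Separation problems

### 5.1 Separation of p-connectivity and K-C inequalities

We recall two further families from [8], both valid for MBCPP$(G)$ [8, Theorems 7 and 10]. The *parity inequalities* are

$$z(\delta(S)\setminus F)\ge z(F)-|F|+1,\qquad F\subseteq\delta(S),\ |F|\text{ odd}.$$

For a *K-C inequality*, take a partition $\{M_0,\dots,M_K\}$ of $V$ with $K\ge3$, and a set $F\subseteq(M_0:M_K)$ of even size. Let $I$ be the set of indices $i\in\{1,\dots,K-1\}$ with $1\notin M_i$, and choose $e_i\in E(M_i)$ for $i\in I$. The inequality is

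$$\sum_{\substack{0\le i<j\le K\\(i,j)\ne(0,K)}}\bigl((j-i)z+2y\bigr)(M_i:M_j)+(K-2)\bigl(z((M_0:M_K)\setminus F)-z(F)\bigr)-2\sum_{i\in I}x_{e_i}\ \ge\ \varepsilon-(K-2)|F|.\tag{9}$$

Here $\varepsilon=0$ if $1\in M_0\cup M_K$. Otherwise $\varepsilon=2$, and $|F|\ge2$ is required.

On points with $z=0$, inequality (2) resembles the Steiner partition inequalities, whose separation was proved NP-hard by Grötschel, Monma and Stoer [12]. The reduction below uses the same link with multiterminal cuts.

**Theorem 3** *It is NP-complete to decide whether a given rational point violates a $p$-connectivity inequality, and likewise a K-C inequality (9). This holds even if $G$ is complete and the point satisfies $0\le y\le x\le1$ and all connectivity and parity inequalities. It remains true if only inequalities with $p=2$, or with $K=3$ and $|F|=2$, respectively, are considered.*

*Proof* Membership in NP is clear. The following problem is NP-complete [10]. Given a connected simple graph $G_0$, terminals $t_0,t_1,t_2$ and an integer $0\le k\le|E(G_0)|$, decide whether the vertices can be split into three sets, each containing one terminal, with at most $k$ edges between different sets.

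Put $M=k+1$. Join each pair of terminals by $M$ new paths of length two. Give weight $c_e=1$ to the edges of these paths and of $G_0$. Attach new pendant edges $f_1$ at $t_1$ and $f_2$ at $t_2$, each of weight $2M$. Add two more vertices $q,q'$, and complete the graph with edges of weight zero. The depot is $t_0$.

Let $\omega^1$ be the point $x=y=c/(2M)$. Let $\omega^2$ be the tour that traverses the triangle $t_0qq'$ once. The input point is $\omega=\omega^1+\omega^2$. It satisfies the bounds. It also satisfies the parity inequalities, because its $z$-part is that of $\omega^2$.

Consider any partition of $V$, with at most one inner edge marked in each set that does not contain the depot. Define its *excess* as the weight of the marked edges minus the weight of the edges between different sets.

*Claim.* If the excess is positive, the partition has at least three sets and the terminal cut instance has a solution.

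To prove this, take a set that contains neither the depot nor a marked $f_1$ or $f_2$. If its marked edge has weight 1, an edge of positive weight leaves the set, because the edges of positive weight form a connected graph containing the depot. Merge the set along this edge and drop its mark. In all other cases, merge it with any other set and drop its mark, if it has one. The excess does not decrease.

We end with at most two sets besides that of the depot, marked by $f_1$ or $f_2$. With none, the excess is zero. With one, it is at most zero, because $2M$ edge-disjoint paths of positive weight join any two terminals. With two, the terminals lie in different sets and the excess is at most $4M-3M-k'$, where $k'$ is the number of edges of $G_0$ that are cut. Positive excess forces $k'\le k$, and the claim follows.

At $\omega^1$, the value of $\sigma$ is $-1/(2M)$ times the excess of its partition. The left-hand side of (9) is $-1/M$ times the excess of $\{M_0\cup M_K,M_1,\dots,M_{K-1}\}$. Both expressions are linear, and $\omega^2$ satisfies every valid inequality. By the claim, $\omega$ therefore satisfies all connectivity inequalities. If the instance has no solution, it also satisfies all inequalities (2) and (9).

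Conversely, extend a solution to a partition $\{S_0,S_1,S_2\}$ with $t_j\in S_j$. Put $q,q'$ in $S_0$, and put each other new vertex with a terminal to which it is joined by an edge of positive weight. With markers $f_1,f_2$, the excess is at least $4M-3M-k=1$. The triangle lies inside $S_0$, so $\omega$ violates (2) with $p=2$.

Now take $M_0=S_0\setminus\{q,q'\}$, $M_1=S_1$, $M_2=S_2$, $M_3=\{q,q'\}$ and $F=\{(t_0,q),(t_0,q')\}$. Then $\omega^2$ satisfies (9) with equality, and the left-hand side is negative at $\omega^1$. So $\omega$ violates (9). □

By Corollary 3, the hardness for $p$-connectivity inequalities persists when only facet-inducing ones are sought.

### 5.2 A compact relaxation

The directed cut formulation of the Steiner tree problem [16] implies the Steiner partition inequalities [7]. We adapt this idea by coupling one arborescence for each possible root with a single orientation of the tour.

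Replace every edge $e$ by two opposite arcs $e^+,e^-$. Let $\delta^+(S)$ and $\delta^-(S)$ be the sets of arcs leaving and entering $S$. Introduce nonnegative variables $\theta$ and $w^r$, $r\in V$, on the arcs, and $\pi$ on the vertices. Consider $0\le y\le x\le1$ together with the following constraints, for all edges $e$ and vertices $r,v$:

$$\theta_{e^+}+\theta_{e^-}=x_e+y_e,\qquad \theta(\delta^+(v))=\theta(\delta^-(v)),\tag{10}$$
$$w^r\le\theta,\qquad w^r_{e^+}+w^r_{e^-}\le x_e,\qquad \pi_v\ge x_e\ \text{ if } e\in\delta(v),\tag{11}$$
$$w^r(\delta^-(S))\ge\pi_v\quad\text{if } v\in S\subseteq V\setminus\{1,r\},\tag{12}$$
$$w^r(\delta^-(S))\ge\pi_r\quad\text{if } 1\in S\subseteq V\setminus\{r\}.\tag{13}$$

**Theorem 4** *The projection of this system onto $(x,y)$ contains MBCPP$(G)$ and satisfies every $p$-connectivity inequality. It has an extended formulation with $O(|V|^2|E|)$ variables and constraints.*

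*Proof* Given a tour, fix a closed walk that realizes it. Let $\theta$ count the traversals of each arc, and let $\pi$ indicate the visited vertices. For each $r$, start the walk at $r$ if $r$ is visited, and at the depot otherwise. Let $w^r$ indicate the arcs by which the vertices other than the starting one are first reached. Constraints (10) and (11) hold. A visited set that does not contain the starting vertex is first entered by an arc of $w^r$, which gives (12) and (13).

Now take any solution of the system and any inequality (2). Let $r=1$ if $d=0$, and let $r$ be an end of $e_0$ otherwise. By (11) and (12), $w^r(\delta^-(S_i))\ge x_{e_i}$ for $i\notin\{0,d\}$. If $d\ne0$, then (11) and (13) give $w^r(\delta^-(S_d))\ge x_{e_0}$. Hence

$$\sum_{i\ne d}x_{e_i}\ \le\ \sum_{i=1}^p w^r(\delta^-(S_i))\ \le\ \theta(\delta^+(S_0))+\sum_{1\le i<j\le p}x(S_i:S_j).$$

By (10), $\theta(\delta^+(S_0))=\frac12(x+y)(\delta(S_0))$, so this is (1).

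Finally, for fixed $r$ and $v$, constraints (12) say that the capacities $w^r$ admit a flow of value $\pi_v$ from $\{1,r\}$ to $v$. Constraints (13) say that they admit a flow of value $\pi_r$ from $r$ to 1. Writing out these $O(|V|^2)$ flows gives the stated size. □

Parity inequalities can be separated in polynomial time ([14]; see [8, Sect. 5.1.2]). By the equivalence of separation and optimization [11], we can therefore optimize in polynomial time over a relaxation of MBCPP$(G)$ that satisfies all connectivity, parity and $p$-connectivity inequalities.

## 6 Conclusions

On 3-edge connected graphs, the facet-inducing $p$-connectivity inequalities are now characterized by conditions that can be tested in polynomial time. For partitions into 3-edge connected subgraphs, they belong to a family of facets indexed by the vertices of the polar of a circuit polytope. Their separation is NP-complete, but a bound at least as strong as the one they provide can be computed in polynomial time.

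We have not treated graphs that fail to be 3-edge connected, where the polytope has lower dimension, and we have made no computational experiments. For the K-C inequalities, we leave open both an exact facet criterion and the existence of a tractable relaxation that implies them all. It would also be useful to know whether the system of Sect. 5.2 helps in branch-and-cut algorithms such as those of [1] and [8].
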